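# Converse Feedback Stability Theorems for Dissipativity with Dynamic Supply Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khong, Chen and Lanzon gave sufficient conditions for asymptotic stability of a nonlinear feedback loop in terms of complementary dynamic supply rates. We turn the global form of their theorem into an equivalence for well-posed loops of forward complete systems. We then show that finitely many filter states suffice for exponential stability, provided the systems are locally Lipschitz and the product of their feedthrough gains is less than one. Such a loop is globally asymptotically and locally exponentially stable if and only if it has dissipativity certificates on all bounded sets, with a common bound on the storage. These certificates use continuously differentiable storage functions and a chain of identical first-order lags, and they attain every rate below the true decay rate. For globally Lipschitz systems, one global certificate characterises global exponential stability. No fixed order of a stable linear filter suffices for all loops, and the supply rate cannot always be quadratic.

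## 1 Introduction

Dissipativity theory [Willems, 1972; Hill and Moylan, 1976] deduces the stability of an interconnection from one inequality for each component. When the supply rates cancel, the storage functions add up to a Lyapunov function. With static supply rates this Lyapunov function is separable, and many stable loops have no such function.

Dynamic supply rates enlarge the class of loops that can be treated. Quadratic ones are studied in [Chellaboina et al., 2005; Willems and Takaba, 2007; Scherer, 2022] and are closely related to integral quadratic constraints (IQCs) [Megretski and Rantzer, 1997]. The main theorem of [Khong et al., 2025, Sec. 3.4] allows any causal time-invariant supply rate and two independent auxiliary systems. More recently, [Repášová and van Waarde, 2026] unified stability criteria for linear time-invariant (LTI) behaviours, and [Ru et al., 2026] used a common first-order lag on the port signals of nonlinear power systems. These stability criteria are sufficient conditions.

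Converse results are available in other settings. Quadratic separation is nonconservative for LTI systems [Iwasaki and Hara, 1998; Khong and Kao, 2021]. Passivity and small gain are necessary for stability against whole classes of systems [Khong and van der Schaft, 2018]. In [Jokić and Nakić, 2019], cancelling static supply rates are obtained for LTI systems that are assumed to have a separable Lyapunov function. For nonlinear loops, graph separation characterises input-output stability [Teel, 1996], but provides neither storage functions nor a finite-dimensional supply rate. The nonconservative small-gain conditions of [Geiselhart and Wirth, 2014; Noroozi et al., 2016] are imposed along several steps of the interconnected dynamics.

In this paper we prove two converse theorems for a given pair of nonlinear systems.

- Theorem 1 makes the global theorem of [Khong et al., 2025] necessary and sufficient for well-posed loops of forward complete systems, and weakens its storage assumptions. The supply rate constructed may have infinite memory.
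- Theorem 2, the principal result, treats exponential stability under Lipschitz and feedthrough assumptions. The supply rate is generated by finitely many identical lags, the dissipation inequalities hold pointwise, and the loss in decay rate is arbitrarily small.

To our knowledge, no finite-order converse of this generality was known. In neither theorem does the constructed supply rate read an initial state, and neither system need be stable, controllable or observable.

Section 2 defines the dissipativity notions and Section 3 proves the two theorems. Section 4 gives a lower bound on the filter order. Section 5 shows that quadratic supply rates do not suffice, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $\rho_+=\max\{\rho,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings. Signals are everywhere defined, measurable and locally bounded, and are extended by zero before their initial time. We put $\sigma_1=1$ and $\sigma_2=-1$.

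## 2 Dissipativity with Dynamic Supply Rates

For $i\in\{1,2\}$, consider
$$\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),\tag{1}$$
with $x_i\in\mathbb R^{n_i}$, $u_1,y_2\in\mathbb R^m$ and $u_2,y_1\in\mathbb R^p$. The map $f_i$ is locally Lipschitz, $h_i$ is continuous, and both vanish at the origin. Static systems ($n_i=0$) are allowed. The *port signals* are $v_1=(u_1,y_1)$ and $v_2=(y_2,u_2)$.

A *dynamic supply rate* is a causal time-invariant operator $v\mapsto\Xi(v,\bar x)$ with locally integrable scalar output and a parameter $\bar x\in\mathbb R^{n_1}$. An *auxiliary system* is an equation $\dot z_i=g_i(z_i,x_i,u_i)$ with a unique solution along every trajectory of $\Sigma_i$. Its initial state is a prescribed function of $(x_i(0),\bar x)$.

**Definition 1 (Dynamic dissipativity).** The pair $(\Sigma_1,\Sigma_2)$ is *$\Xi$-dissipative* with continuous dissipation rates $\mathcal D_i(x_i,v_i)\ge0$ if there are auxiliary systems and storage functions $S_i$ such that every trajectory of $\Sigma_i$ on an interval $[0,T]$ satisfies
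$$S_i(x_i(T),z_i(T))+\int_0^T\mathcal D_i\,dt\le S_i(x_i(0),z_i(0))+\sigma_i\int_0^T\Xi(v_i,\bar x)\,dt.\tag{2}$$
Here $\bar x=x_1(0)$ when $i=1$, and $\bar x$ is arbitrary when $i=2$.

These are the complementary inequalities of [Khong et al., 2025], with the strictness terms collected in $\mathcal D_i$.

Our finite-order results use one family of filters. Given $k>0$ and $N\ge1$, the *lag chain* is
$$\dot z^1=k(v-z^1),\qquad \dot z^j=k(z^{j-1}-z^j),\quad 2\le j\le N,\tag{3}$$
with $z^j\in\mathbb R^{m+p}$. We abbreviate it to $\dot z=Az+Bv$. For $\zeta=(x_i,z)$, let
$$G_i(\zeta,u_i)=(f_i(x_i,u_i),\,Az+Bv_i).$$

**Definition 2 (Finite-order certificate).** Let $\lambda>0$ and $r\in(0,\infty]$. A *certificate of rate $\lambda$ and radius $r$* consists of a lag chain, a locally Lipschitz function $s(z,v)$, two $C^1$ functions $S_i(x_i,z)$ and constants $\epsilon,c>0$ such that
$$\epsilon|\zeta|^2\le S_i(\zeta)\le c|\zeta|^2,\tag{4}$$
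$$\nabla S_i(\zeta)^\top G_i(\zeta,u_i)+2\lambda S_i(\zeta)+\epsilon|v_i|^2\le\sigma_i s(z,v_i)\tag{5}$$
whenever $|x_i|$, $|u_i|$ and all $|z^j|$ are less than $r$. Given $\beta\in\mathcal K_\infty$, the certificate is *$\beta$-bounded* if, on the same domain and with $x=(x_1,x_2)$,
$$|x|^2\le S_1(x_1,z)+S_2(x_2,z),\qquad S_1(x_1,0)+S_2(x_2,0)\le\beta(|x|).\tag{6}$$

A certificate of infinite radius gives (2), with the lag chain generating the supply rate and serving as both auxiliary systems. For finite radii, a common $\beta$ ensures that the certified region of attraction grows without bound as $r\to\infty$.

## 3 Main Results on Feedback Stability

### 3.1 Problem Formulation and Preliminaries

The loop $\Sigma_1\|\Sigma_2$ is defined by $u_1=y_2$ and $u_2=y_1$, that is, by $v_1=v_2$. We assume throughout that it is *well-posed*: for every $x$ these equations have a unique solution $v_1=v_2=H(x)$, and $H$ is locally Lipschitz. The closed loop is then $\dot x=F(x)$, with $F$ locally Lipschitz, $F(0)=0$ and $H(0)=0$.

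The system $\Sigma_i$ is *forward complete* if its solutions exist on $[0,\infty)$ for all inputs and initial states. It is *zero-state detectable* if $v_i\equiv0$ implies $x_i(t)\to0$. We use two published results.

**Lemma 1.**

(a) [Sontag, 1998, Prop. 7] *For every $\beta_1\in\mathcal{KL}$ there are $\alpha_0,b_0\in\mathcal K_\infty$ with $\alpha_0(\beta_1(\rho,t))\le b_0(\rho)e^{-t}$ for all $\rho,t\ge0$.*

(b) [Angeli and Sontag, 1999] *If $\Sigma_i$ is forward complete, there are a smooth radially unbounded $W_i\ge0$ and $\vartheta_i\in\mathcal K_\infty$ with $\nabla W_i^\top f_i(x_i,u_i)\le W_i(x_i)+\vartheta_i(|u_i|)$ for all $x_i,u_i$.*

### 3.2 Asymptotic Stability

**Assumption 1.** There are $\alpha,\beta\in\mathcal K_\infty$ such that $\sum_iS_i(x_i,z_i)\ge\alpha(|x|)$ everywhere, and $\sum_iS_i(x_i(0),z_i(0))\le\beta(|x(0)|)$ when $\bar x=x_1(0)$.

No regularity is required, and the upper bound concerns only the initial auxiliary states.

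**Theorem 1.** *Let $\Sigma_1$ and $\Sigma_2$ be forward complete and let the loop be well-posed. The following are equivalent.*

(a) *The origin of $\Sigma_1\|\Sigma_2$ is globally asymptotically stable.*

(b) *Both systems are zero-state detectable, and the pair is $\Xi$-dissipative for some $\Xi$, with Assumption 1 satisfied and $\mathcal D_1(x_1,v)+\mathcal D_2(x_2,v)>0$ for $v\ne0$.*

(c) *The pair is $\Xi$-dissipative for some $\Xi$ independent of $\bar x$, with*
$$\mathcal D_i=\gamma(|x_i|)+\gamma(|u_i|)+\gamma(|y_i|),\qquad S_i=U_i(x_i)+z_i^2,$$
$$\dot z_i=-z_i/2,\qquad z_i(0)=\sqrt{2b(|x_i(0)|)}.$$
*Here $\gamma\in\mathcal K$, $b\in\mathcal K_\infty$, and $U_i$ is $C^1$, positive definite and radially unbounded.*

**Proof.** *Sufficiency.* Assume (b) or (c), so that Assumption 1 holds. Put $\mathcal D(x)=\sum_i\mathcal D_i(x_i,H(x))$. Adding the inequalities (2) along a closed-loop solution gives
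$$\alpha(|x(T)|)+\int_0^T\mathcal D(x(t))\,dt\le\beta(|x(0)|).$$
Solutions are therefore bounded and the origin is Lyapunov stable. By Barbalat's lemma, $\mathcal D$ vanishes on the positive limit set $\Omega$, which is nonempty, compact and invariant.

Under (c), this gives $\Omega=\{0\}$. Under (b), it gives $H=0$ on $\Omega$, so solutions in $\Omega$ tend to zero by detectability. In both cases $0\in\Omega$, and Lyapunov stability yields $x(t)\to0$.

*Necessity.* Assume (a). If $v_1\equiv0$, then $(x_1,0)$ is a closed-loop solution. Hence $\Sigma_1$ is zero-state detectable, and likewise $\Sigma_2$. It remains to prove (c), from which (b) then follows.

Choose $\beta_0\in\mathcal{KL}$ with $|x(t)|+|H(x(t))|\le\beta_0(|x(0)|,t)$ for all closed-loop solutions, and set
$$\beta_1(\rho,t)=\beta_0(2\beta_0(\rho,0),t/2)+\beta_0(2\beta_0(\rho,t/2),0).$$
An *$i$-explanation* of a signal $v$ at time $t$ is a trajectory of $\Sigma_i$ on some interval $[\tau_i,t]$ with port signal $v$, where $v=0$ on $(-\infty,\tau_i)$. Negative $\tau_i$ is allowed. Write $\rho_i=|x_i(\tau_i)|$.

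Suppose $v$ has both a 1-explanation and a 2-explanation at time $t$, say with $\tau_1\le\tau_2$. Then $(x_1,0)$ is a closed-loop solution on $[\tau_1,\tau_2)$, so
$$|x(\tau_2)|\le2\max_j\beta_0(\rho_j,\tau_2-\tau_j).$$
On $[\tau_2,t]$, the pair $(x_1,x_2)$ is a closed-loop solution. One of $\tau_2-\tau_j$ and $t-\tau_2$ is at least $(t-\tau_j)/2$, and therefore
$$|x(t)|+|v(t)|\le\max_j\beta_1(\rho_j,t-\tau_j).\tag{7}$$

Take $\alpha_0,b_0,W_i$ from Lemma 1. Let $\bar W_i=\max_{|x_i|\le1}W_i$, $\gamma=\alpha_0/(1+\alpha_0)$ and
$$U_i(x_i)=\int_0^{|x_i|}\alpha_0(\rho)(1-\rho)_+\,d\rho+\int_0^{W_i(x_i)}\min\Big\{(\rho-\bar W_i)_+,\frac1{1+\rho}\Big\}\,d\rho.$$
This function is $C^1$, positive definite and radially unbounded.

Put $Q_i=\nabla U_i^\top f_i+\mathcal D_i$. There are a continuous $\varphi\ge0$ and a continuous nondecreasing $\kappa>0$ such that, for both $i$,
$$Q_i\le\varphi(v_i),\qquad Q_i\le\kappa(|x_i|+|v_i|)\,\alpha_0(|x_i|+|v_i|).\tag{8}$$
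For the first bound, the first term of $U_i$ is constant outside the unit ball, the second contributes at most $1+\vartheta_i(|u_i|)$, and $\mathcal D_i\le3$. For the second bound, use $|\nabla U_i|\le\alpha_0(|x_i|)$ and $\gamma\le\alpha_0$ when $|x_i|+|v_i|\le1$, and continuity elsewhere.

Let $b(\rho)=\kappa(\beta_1(\rho,0))b_0(\rho)$, and call $b(\rho_i)e^{-(t-\tau_i)}$ the *price* of an explanation. By (7) and (8), if $v$ has explanations of both kinds, then each $Q_i(t)$ is at most the sum of their prices.

Let $c_i(v)(t)\in[0,\infty]$ be the infimum of the prices of all $i$-explanations at time $t$, and define
$$\Xi(v)=\min\{\varphi(v),c_2(v)\}-\min\{\varphi(v),c_1(v)\}.$$
This operator is causal and commutes with time shifts. The function $e^tc_i(v)(t)$ is nondecreasing. Indeed, an explanation at $t$ restricts to one at any $t'\in[\tau_i,t]$, while $c_i(v)(t')=0$ for $t'<\tau_i$. Thus $\Xi(v)$ is measurable, and it is locally bounded because $|\Xi(v)|\le\varphi(v)$.

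Finally, take any trajectory of $\Sigma_i$ from time $0$, and put $P(t)=b(|x_i(0)|)e^{-t}$. The trajectory explains its own port signal at price $P$. Hence $c_i(v_i)\le P$ and $Q_i\le P+c_{3-i}(v_i)$. Together with (8), this gives
$$Q_i\le P+\min\{\varphi(v_i),c_{3-i}(v_i)\}\le2P+\sigma_i\Xi(v_i).$$
Since $\frac{d}{dt}z_i^2=-2P$, integration gives (2). $\square$

**Remark 1.** The global hypotheses of [Khong et al., 2025, Sec. 3.4] lie between (c) and (b), when the initial auxiliary states are bounded by a class $\mathcal K$ function of $|x(0)|$. Statement (c) meets all five of their alternative strictness conditions at once, together with their second storage assumption. The sufficiency argument above is the standard invariance argument on which their theorem also rests.

### 3.3 Exponential Stability

The supply rate just constructed examines the whole past of the port signal. We now replace it by one of finite order.

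**Assumption 2.** The maps $h_i$ are locally Lipschitz. On every bounded set there are constants $\ell_1,\ell_2\ge0$ with $\ell_1\ell_2<1$ and
$$|h_i(x_i,u)-h_i(x_i,u')|\le\ell_i|u-u'|.$$
The assumption holds *globally* if the maps $f_i,h_i$ have a global Lipschitz constant $L$ and one pair $\ell_1,\ell_2$ works everywhere.

The condition $\ell_1\ell_2<1$ is automatic if one system has no feedthrough. We say that the loop *has rate $\lambda_0$* if there is a continuous nondecreasing $M\ge1$ such that all its solutions satisfy
$$|x(t)|\le M(|x(0)|)\,|x(0)|\,e^{-\lambda_0t}.\tag{9}$$
Having a positive rate is equivalent to being globally asymptotically and locally exponentially stable. Constant $M$ means global exponential stability.

A technical lemma on the lag chain is needed first. Fix $0<a<\mu$ and $k\ge2a$. Let $w$ be a bounded signal on $(-\infty,0]$ that vanishes near $-\infty$. Let $z_w$ be the response of (3) to $w$ from rest, and put
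$$\hat w=z_w^1,\qquad\|w\|^2=\int_{-\infty}^0e^{2at}|w(t)|^2dt,\qquad[w]=\|w-\hat w\|.$$

**Lemma 2.**

(a) *There is a kernel $\Gamma\ge0$, depending only on $a$ and $k$, such that*
$$[w]^2=\iint_{t'<t\le0}\Gamma(t,t')\,|w(t)-w(t')|^2\,dt'\,dt.$$

(b) *If $w$ vanishes before $\tau$ and is Lipschitz on $[\tau,0]$, with derivative $\dot w$ there, then*
$$[w]\le k^{-1/2}e^{a\tau}|w(\tau)|+2k^{-1}\|\dot w\|.$$

(c) *For a constant $C_{k,N}$ independent of $w$,*
$$\int_{-\infty}^0e^{\mu t}|w|\,dt\le\frac{[w]}{\sqrt{2(\mu-a)}}+\frac{\sqrt{k/N}}{2(\mu-a)}\|w\|+C_{k,N}|z_w(0)|.$$

**Proof.** (a) The value $\hat w(t)$ is the mean of $w(t')$ under the density $ke^{-k(t-t')}$ on $t'<t$. The corresponding variance $\omega(t)$ satisfies $\dot\omega=-k\omega+k|w-\hat w|^2$. Multiplying by $e^{2at}$, integrating and rearranging gives
$$2(k-a)[w]^2=\omega(0)+(k-2a)\int_{-\infty}^0e^{2at}\big(\omega+|w-\hat w|^2\big)dt.$$
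The claim follows from the variance identities
$$\omega(0)=\iint_{t'<t\le0}k^2e^{k(t+t')}|w(t)-w(t')|^2dt'dt,$$
$$\omega(t)+|w(t)-\hat w(t)|^2=\int_{-\infty}^tke^{-k(t-t')}|w(t)-w(t')|^2dt'.$$

(b) On $[\tau,0]$ we have $\frac d{dt}(w-\hat w)=-k(w-\hat w)+\dot w$, with initial value $w(\tau)$. Apply Young's convolution inequality and $k-a\ge k/2$.

(c) Let $\varkappa=k-a$ and let $\mathsf L_j$ be the Laguerre polynomials [Szegő, 1975, Ch. 5]. The functions $\phi_j(t)=\sqrt{2\varkappa}\,\mathsf L_j(2\varkappa t)e^{-\varkappa t}$, $j\ge0$, form an orthonormal basis of $L_2(0,\infty)$. Expand
$$\tilde w(t):=e^{-at}w(-t)=\sum_{j\ge0}w_j\phi_j(t),\qquad\sum_j|w_j|^2=\|w\|^2.$$
Since $z_w^j(0)=\frac{k^j}{(j-1)!}\int_0^\infty t^{j-1}e^{-\varkappa t}\tilde w\,dt$, the coefficients $w_0,\dots,w_{N-1}$ are linear functions of $z_w(0)$.

The Laplace transform of $\phi_j$ is $\sqrt{2\varkappa}(\varsigma-\varkappa)^j/(\varsigma+\varkappa)^{j+1}$. Hence the operator $\mathcal T$ of causal convolution with $e^{-\varkappa t}$ satisfies $\mathcal T\phi_j=(\phi_j-\phi_{j+1})/(2\varkappa)$. With $\phi_{-1}=0$, it follows that
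$$e^{-at}\hat w(-t)=k(\mathcal T^*\tilde w)(t)=\frac k{2\varkappa}\sum_{j\ge0}w_j(\phi_j-\phi_{j-1})(t).\tag{10}$$
The classical identities $t\mathsf L_j'=j(\mathsf L_j-\mathsf L_{j-1})$ and $(te^{-t}\mathsf L_j')'=-je^{-t}\mathsf L_j$ give
$$\int_0^\infty(\phi_j-\phi_{j-1})(\phi_l-\phi_{l-1})\frac{dt}t=\frac{2\varkappa}j\,\delta_{jl},\qquad j,l\ge1.$$
Thus the part $g$ of (10) with $j\ge N$ satisfies $\int_0^\infty|g|^2dt/t\le(k/N)\|w\|^2$. By Cauchy–Schwarz,
$$\int_0^\infty e^{-(\mu-a)t}|g|\,dt\le\frac{\sqrt{k/N}}{2(\mu-a)}\|w\|.$$
The terms with $j<N$ contribute at most $C_{k,N}|z_w(0)|$. The difference $w-\hat w$ contributes at most $[w]/\sqrt{2(\mu-a)}$, again by Cauchy–Schwarz. $\square$

**Theorem 2.** *Let the loop be well-posed and let Assumption 2 hold.*

(i) *Suppose the loop has rate $\lambda_0$, and let $0<\lambda<\lambda_0$. There is $\beta\in\mathcal K_\infty$ such that, for every finite $r$, a $\beta$-bounded certificate of rate $\lambda$ and radius $r$ exists. Its supply rate has the form*
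$$s(z,v)=\theta\,q(v)+K\,q(v-z^1)+\psi(z),\qquad q(u,y)=\nu|u|^2-|y|^2,\tag{11}$$
*with $\theta,K,\nu>0$ and $\psi$ locally Lipschitz.*

(ii) *If moreover Assumption 2 holds globally and $M$ is constant, then $r=\infty$ is possible. The numbers $k$ and $N$ can then be chosen from $L,\ell_1,\ell_2,M,\lambda,\lambda_0$ alone, independently of all dimensions.*

(iii) *Conversely, if $\beta$-bounded certificates of rate $\lambda$ exist for one $\beta$ and all finite radii, then the loop has rate $\lambda$. If a certificate of rate $\lambda$ and infinite radius exists, then the loop has rate $\lambda$ with constant $M$.*

The storage functions will be discounted versions of the required supply of [Willems, 1972]. Violations of the dynamics are allowed at a cost, as in minimum-energy estimation [Mortensen, 1968]. The main step shows that two histories, one of each system, cannot both be cheap if they end at the same filter state and at a large value of $x$.

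**Proof.** We prove (i) and (ii) together. In case (ii), take $r=\infty$ and read $M(4r)$ as $M$.

*Step 1: Preliminary estimates.* Take $\lambda<a<\mu<\lambda_0$ equally spaced, and put $\eta=a-\lambda$. Call $(x_i,u_i)$ *feasible* if $|x_i|\le2r$ and $|u_i|\le r$. Choose Lipschitz constants $L,\ell_1,\ell_2$ valid for all feasible pairs and for the closed-loop inputs at the same states. Choose $\nu$ with $\ell_1^2<\nu$ and $\nu\ell_2^2<1$.

The constants $C,c_0,C_0,C_1,C_2$ below are independent of the parameters $K,k,N,D$, which are fixed in Step 3. In case (ii) they depend only on the data listed there.

Young's inequality gives $c_0,C_0>0$ such that nonnegative numbers $U,Y,X$ satisfy
$$\sigma_i(\nu U^2-Y^2)\ge c_0(U^2+Y^2)-C_0X^2,\tag{12}$$
provided $Y\le\ell_1U+X$ when $i=1$, and $U\le\ell_2Y+X$ when $i=2$. In particular, $\sigma_iq(v_i)\ge c_0|v_i|^2-C_0L^2|x_i|^2$ for feasible pairs. We may therefore fix $\theta>0$ and $\theta_0\in(0,1]$ with
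$$2\theta_0(|x_i|^2+|v_i|^2)\le\eta|x_i|^2+\sigma_i\theta q(v_i).\tag{13}$$

Take one feasible pair for each system, and write $H(x)=(u^*,y^*)$. Then
$$|u_1-u^*|\le|v_1-v_2|+\ell_2|u_2-y^*|,\qquad|u_2-y^*|\le|v_1-v_2|+\ell_1|u_1-u^*|.$$
Since $\ell_1\ell_2<1$, it follows that
$$\big|(f_1(x_1,u_1),f_2(x_2,u_2))-F(x)\big|\le C|v_1-v_2|.\tag{14}$$
In case (ii), inserting the closed-loop inputs of another state into (14) shows that $F$ has a global Lipschitz constant depending only on $L,\ell_1,\ell_2$.

Let $\Phi_t$ be the flow of $F$. We use the classical function $V(x)=\sup_{t\ge0}e^{\mu t}|\Phi_t(x)|$ [Yoshizawa, 1966], which satisfies
$$|x|\le V(x)\le M(|x|)|x|,\qquad V(\Phi_t(x))\le e^{-\mu t}V(x).$$
For $|x|\le\rho$, the supremum may be restricted to $t\le\ln M(\rho)/(\lambda_0-\mu)$. By Gronwall's inequality, $V$ is Lipschitz on bounded sets, and globally so in case (ii). Comparing a Lipschitz path in $\{|x|\le4r\}$ with the flow therefore gives
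$$\tfrac d{dt}V(x)\le-\mu V(x)+C|\dot x-F(x)|\quad\text{a.e.}\tag{15}$$

*Step 2: The cost of a history.* A *history* of $\Sigma_i$ consists of a time $\tau\le0$, a Lipschitz path $\zeta=(x_i,z)$ on $[\tau,0]$ with $z(\tau)=0$, and a bounded input $u_i$ such that $(x_i,u_i)$ stays feasible. Its *defect* is $d=\dot\zeta-G_i(\zeta,u_i)$. All these signals are zero before $\tau$.

Define
$$b_1(\rho)=3M\big(3M(\rho)\rho\big)M(\rho)\rho,\qquad b=6b_1,$$
$$\Lambda_i(\zeta,u_i)=\theta_0(|x_i|^2+|v_i|^2)+\sigma_iKq(v_i-z^1).$$
For $D\ge1$, the *cost* of the history is
$$J_i=e^{2a\tau}b(|x_i(\tau)|)^2+\int_\tau^0e^{2at}\Lambda_i\,dt+D\|d\|^2.$$
Although $\Lambda_i$ is indefinite, we show that $J_i$ is coercive for large $k$.

Let $k\ge\max\{2a,1\}$. The difference $z-z_{v_i}$ is the response of the filter to the $z$-part of $d$, and $-k$ is the only eigenvalue of $A$. Hence
$$\|z^1-\hat v_i\|\le2\|d\|/k,\qquad|z(0)-z_{v_i}(0)|\le C_{k,N}'\|d\|.\tag{16}$$
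Put
$$E^2=e^{2a\tau}|x_i(\tau)|^2+\|x_i\|^2+\|v_i\|^2+\|d\|^2.$$
As $\|\dot x_i\|\le CE$, Lemma 2(b) gives $[x_i]\le CE/\sqrt k$. For all $t,t'\le0$,
$$|y_i(t)-y_i(t')|\le\ell_i|u_i(t)-u_i(t')|+L|x_i(t)-x_i(t')|.$$
Lemma 2(a) and Minkowski's inequality then yield $[y_i]\le\ell_i[u_i]+CE/\sqrt k$.

By (16), we may apply (12) to the norms $\|\cdot\|$ of the two components of $v_i-z^1$, with $X=CE/\sqrt k$. Using (16) once more, we obtain
$$\sigma_i\int_\tau^0e^{2at}q(v_i-z^1)\,dt\ge\frac{c_0}2[v_i]^2-\frac{C_1}kE^2.$$
Since $b(\rho)\ge\rho$ and $\theta_0\le1\le D$, the condition $k\ge2KC_1/\theta_0$ implies
$$2J_i\ge e^{2a\tau}b(|x_i(\tau)|)^2+\theta_0(\|x_i\|^2+\|v_i\|^2)+Kc_0[v_i]^2+D\|d\|^2.\tag{17}$$

*Step 3: Two histories with the same final filter state.* Take one history of each system, with start times $\tau_i$, defects $d_i$ and the same $z(0)$. By symmetry, let $\tau_1\le\tau_2$. Put $\rho_i=|x_i(\tau_i)|$ and
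$$\Delta=\int_{-\infty}^0e^{\mu t}\big(|v_1-v_2|+|d_1|+|d_2|\big)dt.$$
Before $\tau_2$, the system $\Sigma_2$ is at rest. Integrating (15) on $[\tau_1,\tau_2)$ and using (14) gives $|x_1(\tau_2)|\le P+P'$, where
$$P=e^{\mu(\tau_1-\tau_2)}M(\rho_1)\rho_1,\qquad P'=Ce^{-\mu\tau_2}\Delta.$$
Thus $|x(\tau_2)|\le3\max\{\rho_2,P,P'\}$, and also $|x(\tau_2)|\le4r$. Distinguishing the three cases of the maximum gives
$$V(x(\tau_2))\le3M(3\rho_2)\rho_2+3M\big(3M(\rho_1)\rho_1\big)P+3M(4r)P'.$$
Integrating (15) on $[\tau_2,0]$ and using $e^{\mu\tau_i}\le e^{a\tau_i}$ now yields
$$|x(0)|\le\sum_ie^{a\tau_i}b_1(\rho_i)+C\Delta.$$

The final filter states agree, so (16) gives $|z_{v_1-v_2}(0)|\le C'_{k,N}(\|d_1\|+\|d_2\|)$. Apply Lemma 2(c) to $v_1-v_2$ and Cauchy–Schwarz to the defects. The result is
$$|x(0)|\le\sum_i\Big(e^{a\tau_i}b_1(\rho_i)+C_2[v_i]+C_2\sqrt{k/N}\,\|v_i\|+C_3\|d_i\|\Big),\tag{18}$$
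where $C_3$ depends on $k$ and $N$ but not on $D$.

Now choose, in this order,
$$K=\frac{32C_2^2}{c_0},\quad k=\max\Big\{2a,1,\frac{2KC_1}{\theta_0}\Big\},\quad N=\Big\lceil\frac{32C_2^2k}{\theta_0}\Big\rceil,\quad D=\max\{1,32C_3^2\}.$$
In case (ii), $k$ and $N$ have the asserted dependence. The square of the sum in (18) is at most eight times the sum of the squares of its eight terms. Comparison with (17) gives
$$J_1+J_2\ge2|x(0)|^2.\tag{19}$$

*Step 4: Storage functions and supply rate.* From now on, $C_*$ denotes constants that may depend on all the parameters fixed so far. For $\zeta=(x_i,z)$ with $|x_i|\le2r$, let $R_i(\zeta)$ be the infimum of $J_i$ over histories ending at $\zeta$. By (19), and by considering histories with $\tau=0$,
$$R_1(x_1,z)+R_2(x_2,z)\ge2|x|^2,\qquad R_i(x_i,0)\le b(|x_i|)^2.\tag{20}$$

Integrating $\frac d{dt}(e^{2at}|x_i|^2)$ gives $|x_i(0)|^2\le CE^2$, and the filter equation gives $|z(0)|\le C_*E$. Since $E^2\le2J_i/\theta_0$ by (17), we obtain
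$$R_i(\zeta)\ge|\zeta|^2/C_*,\qquad R_i(0)=0.\tag{21}$$

A history can be shifted backwards and continued by any feasible Lipschitz path on $[0,T]$. Therefore
$$e^{2aT}R_i(\zeta(T))\le R_i(\zeta(0))+\int_0^Te^{2at}\big(\Lambda_i+D|d|^2\big)dt.\tag{22}$$
Join two distinct points $\zeta,\zeta'$ by a segment, with $u_i=0$ and speed $\rho=\max\{|\zeta|,|\zeta'|\}$. Then $T=|\zeta-\zeta'|/\rho\le2$, and the integrand in (22) is at most $C_*\rho^2$. Taking first $\zeta=0$, and then general points in both orders, gives
$$R_i(\zeta)\le C_*|\zeta|^2,\qquad|R_i(\zeta)-R_i(\zeta')|\le C_*(|\zeta|+|\zeta'|)|\zeta-\zeta'|.\tag{23}$$
In particular, $R_i$ is differentiable almost everywhere. At a point of differentiability with $|x_i|<2r$, apply (22) with constant input and $d=0$, and let $T\to0$. This gives
$$\nabla R_i^\top G_i+2aR_i\le\Lambda_i\qquad\text{for all }|u_i|\le r.\tag{24}$$

Define
$$\psi(z)=\eta\sup_{|x_1|\le2r}\big(|x_1|^2-R_1(x_1,z)\big).$$
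By (20) with $x_2=0$ and by (23), the bracket is at most $C_*|z|^2-|x_1|^2$. At $x_1=0$ it is at least $-C_*|z|^2$. The supremum may thus be restricted to $|x_1|\le C_*|z|$, so $\psi$ is finite and, by (23), locally Lipschitz.

The inequality $\eta(|x_i|^2-R_i)\le\sigma_i\psi$ holds by definition for $i=1$, and by (20) for $i=2$. With $s$ as in (11), combining it with (13) gives
$$\Lambda_i\le\sigma_is(z,v_i)+\eta R_i-\theta_0|v_i|^2.\tag{25}$$

*Step 5: Smoothing.* Let $\varpi$ be a smooth probability density supported in the unit ball of the $\zeta$-space. For $0<\delta\le1/(2\sqrt{N+1})$ and $\zeta$ in the domain of Definition 2, set
$$S_i(\zeta)=\int R_i(\zeta+\delta|\zeta|w)\,\varpi(w)\,dw.$$
The arguments of $R_i$ satisfy $|x_i|<2r$, because $|\zeta|\le r\sqrt{N+1}$. A change of variables shows that $S_i$ is smooth for $\zeta\ne0$. There, by dominated convergence,
$$\nabla S_i(\zeta)=\int\Big(I+\delta\frac{\zeta w^\top}{|\zeta|}\Big)\nabla R_i(\zeta+\delta|\zeta|w)\,\varpi(w)\,dw.$$
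By (23), $|\nabla S_i|\le C_*|\zeta|$ and $|S_i-R_i|\le C_*\delta|\zeta|^2$, with $C_*$ independent of $\delta$. Hence $S_i$ is also $C^1$ at the origin.

We have $|G_i|\le C_*(|\zeta|+|v_i|)$. Replacing $\zeta$ by $\zeta+\delta|\zeta|w$ changes $G_i$ by at most $C_*\delta|\zeta|$, and $\Lambda_i$ by at most $C_*\delta(|\zeta|^2+|v_i|^2)$. Averaging (24) therefore gives
$$\nabla S_i^\top G_i+2aS_i\le\Lambda_i+C_*\delta(|\zeta|^2+|v_i|^2)$$
for $\zeta\ne0$, and by continuity for $\zeta=0$. Using (25) and $a=\lambda+\eta$, we arrive at
$$\nabla S_i^\top G_i+2\lambda S_i\le\sigma_is-\eta R_i-\theta_0|v_i|^2+C_*\delta(|\zeta|^2+|v_i|^2).$$

By (21), a sufficiently small $\delta$ gives (5) and $R_i/2\le S_i\le2R_i$. Then (4) follows from (21) and (23). Finally, (20) gives (6) with $\beta=4b^2$, which does not depend on $r$. This proves (i) and (ii).

*Step 6: Proof of (iii).* Given $\rho>0$, choose $r$ larger than $\rho$, $\sqrt{\beta(\rho)}$ and $\max\{|H(x)|:|x|^2\le\beta(\rho)\}$. Let $|x(0)|\le\rho$, and drive the lag chain by $v=H(x)$ from $z(0)=0$.

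By (6), the solution starts in the domain of the certificate. While it remains there, adding the inequalities (5) shows that $e^{2\lambda t}(S_1+S_2)$ is nonincreasing. Hence $|x(t)|^2\le\beta(\rho)$. Moreover, $|z^j(t)|\le\sup_{[0,t]}|v|$ by (3). The solution therefore never reaches the boundary of the domain, and $|x(t)|^2\le c\,e^{-2\lambda t}|x(0)|^2$ for all $t\ge0$. As $\rho$ is arbitrary, the loop has rate $\lambda$.

For infinite radius, (4) and (5) directly give (9) with rate $\lambda$ and $M=\sqrt{c/\epsilon}$. $\square$

**Remark 2.** Under Assumption 2, the supremum of the certifiable rates thus equals the supremum of the true rates. The function $S_1(x_1,z)+S_2(x_2,z)$ is a Lyapunov function in which $x_1$ and $x_2$ never occur in the same term. Once the filter and weights are fixed, each $R_i$ is computed from $\Sigma_i$ alone.

## 4 The Order of the Supply Rate

The order $N$ in Theorem 2 depends on the loop. This is unavoidable even for scalar ports, LTI systems, other stable linear filters and arbitrary supply functions.

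**Proposition 1.** *Let $n\ge2$ and $\Theta(\varsigma)=\big(\frac{1-\varsigma}{1+\varsigma}\big)^n$. Let $\Sigma_1$ and $\Sigma_2$ be minimal realisations of $(1+\Theta)/2$ and $(1-\Theta)/2$. The loop is globally exponentially stable and satisfies Assumption 2 globally. Suppose that, for some filter $\dot z=Az+Bv$ with $A$ Hurwitz, there are $C^1$ functions $S_i(x_i,z)$, a continuous $s$ and $\epsilon>0$ such that*
$$\nabla S_i^\top G_i+\epsilon|v_i|^2\le\sigma_is(z,v_i)\tag{26}$$
*near the origin. Then $\dim z\ge n-1$.*

**Proof.** Both systems are stable, and one is strictly proper. The return difference $(3+\Theta^2)/4$ has modulus at least $1/2$ in the closed right half-plane. This proves the first claim.

Suppose $\dim z\le n-2$. For $0\le l<n$, put
$$\omega_l=\tan\frac{\pi l}{2n},\qquad m_l=\prod_{l'\ne l}|\omega_l^2-\omega_{l'}^2|^{-1}.$$
Then $\Theta(\mathrm j\omega_l)=(-1)^l$. By the divided difference formula, $\sum_l(-1)^lm_lP(\omega_l^2)=0$ for every polynomial $P$ of degree at most $n-2$.

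Let $\chi$ be the characteristic polynomial of $A$. Let $T$ be the transfer vector from a scalar $w$ to $(z,v)$ when $v=(w,w)$. The entries of
$$\Pi(\omega)=|\chi(\mathrm j\omega)|^2\operatorname{Re}\big(T(\mathrm j\omega)T(\mathrm j\omega)^*\big)$$
are polynomials in $\omega^2$ of degree at most $\dim z$. Hence
$$\sum_{l\text{ even}}m_l\Pi(\omega_l)=\sum_{l\text{ odd}}m_l\Pi(\omega_l).\tag{27}$$

Let $\mathsf a$ be uniformly distributed on a small sphere centred at the origin of $\mathbb C^n\cong\mathbb R^{2n}$. Define
$$w_i(t)=\operatorname{Re}\sum_l\sqrt{m_l}\,|\chi(\mathrm j\omega_l)|\,\mathsf a_le^{\mathrm j\omega_lt},$$
summing over even $l$ for $i=1$ and odd $l$ for $i=2$. In steady state, $\Sigma_i$ maps $w_i$ to itself, so $v_i=(w_i,w_i)$. Time shifts act orthogonally on $\mathsf a$, so $\mathbb E\,S_i$ is constant along these trajectories.

Write $(z(0),v_i(0))=\mathcal L_i\mathsf a$ with $\mathcal L_i$ a real matrix. Equation (27) says that $\mathcal L_1\mathcal L_1^\top=\mathcal L_2\mathcal L_2^\top$. Thus $\mathcal L_2=\mathcal L_1O$ with $O$ orthogonal, and the two random vectors have the same distribution. Taking expectations in (26) and adding gives $\mathbb E(|v_1(0)|^2+|v_2(0)|^2)\le0$, a contradiction. $\square$

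## 5 Relations with Integral Quadratic Constraint Theory

Filters with one repeated pole are a standard basis for IQC multipliers [Veenman et al., 2016], and (3) with $N=1$ is the filter of [Ru et al., 2026]. In those works the supply rate is quadratic in $(z,v)$. The first two terms of (11) are of that kind, so Theorem 2 departs from them only through $\psi$. The next example shows that this departure is needed.

**Example 1.** Let $\operatorname{sat}$ denote saturation at $\pm1$, and consider
$$\Sigma_1:\ \dot x=-x+\operatorname{sat}(u_1),\quad y_1=x;\qquad\Sigma_2:\ y_2=2u_2-4\operatorname{sat}(u_2/2).$$
In closed loop, $\operatorname{sat}(u_1)$ vanishes for $|x|\le2$ and has modulus at most $|x|/2$ otherwise. Hence $x\dot x\le-x^2/2$, and Theorem 2(ii) provides a global certificate of every rate below $1/2$.

Suppose that (26) held globally with a stable LTI filter and a quadratic form $s$. Let $\mathbf 1=(1,1)$ and $e_0=(-A^{-1}B\mathbf 1,\mathbf 1)$. The system $\Sigma_1$ has an equilibrium with $v_1=\mathbf 1$, so $s(e_0)>0$. The system $\Sigma_2$ has one with $v_2=4\cdot\mathbf 1$, so $s(4e_0)<0$. This contradicts $s(4e_0)=16s(e_0)$.

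## 6 Conclusion

For well-posed loops of forward complete systems, dissipativity with dynamic supply rates characterises global asymptotic stability. Under Assumption 2, exponential stability in the sense of (9) is characterised on bounded sets by finite lag chains and $C^1$ storage functions, with arbitrarily small loss of rate. For globally Lipschitz, globally exponentially stable loops satisfying that assumption globally, one certificate works everywhere.

These are existence results, and computing $\psi$ and the storage functions efficiently is a separate problem. We also leave open whether a finite-dimensional supply rate independent of the initial states always exists when convergence is not locally exponential.
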